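# Generic uniqueness in crystallographic phase retrieval for every period

Claude

*Autonomous unpublished manuscript*

**Abstract.** X-ray crystallography asks for a sparse periodic signal given only its Fourier magnitudes. Bendory and Edidin conjectured that a generic real signal on a $K$-element support $S\subset\mathbb Z_N$ is determined by these data, up to sign, shift and reflection, whenever $K\le N/2$ and $|S-S|>K$. We prove this for every $N$ and $K\le N/2-22$, unless $S$ is symmetric, or $S$ or its complement is nearly periodic or lies in a proper union of boundedly many cosets. Some exception of this kind is necessary. The support is deterministic, and it is not assumed to be known. We also prove the 50% solvent rule on all sufficiently fine grids, in every dimension, for every asymmetric molecular envelope.

## 1. Introduction

### 1.1. Problem formulation

Let $A$ be an abelian group of order $N$. The *crystallographic phase retrieval problem* is to recover a sparse signal $x\in\mathbb R^A$ from its periodic auto-correlation
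$$a_x[d]=\sum_{s\in A}x[s]\,x[s+d],$$
or equivalently from $|\hat x|$. Sign change, shifts and reflections preserve these data and are called *intrinsic symmetries*.

We say that a $K$-element set $S\subset A$ has *generic uniqueness* if the following holds for all $x\in\mathbb R^S$ outside a proper algebraic subset. Every $y\in\mathbb R^A$ with at most $K$ non-zero entries and $a_y=a_x$ is obtained from $x$ by an intrinsic symmetry.

As in [2], the symbol $|S-S|$ counts differences up to sign, so it is the number of available equations. Bendory and Edidin conjectured that $|S-S|>K$ implies generic uniqueness, first for $\mathbb Z_N$ and then for all finite abelian groups [2]. Our aim is to show that the conjecture can fail only for supports with explicit arithmetic structure.

### 1.2. X-ray crystallography

In a macromolecular crystal, the electron density is modeled as constant outside a region of the unit cell called the *molecular envelope*. The rest of the cell is solvent. Counting equations suggests that diffraction intensities determine the density once the solvent fills more than half of the cell [14].

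An envelope is far from a random set, its differences have many collisions, and the grids used in practice have composite size. A proof of this rule therefore needs a theorem about individual supports of positive density in groups of composite order.

### 1.3. Notation

Let $E$ be the character group of $A$, with trivial character $\mathbf 1$, and put $\hat x(\chi)=\sum_s x[s]\bar\chi(s)$. The number of real characters is $e=|A/2A|$, a power of two. The remaining characters form *pairs* $\pi=\{\chi,\bar\chi\}$, and $\Pi$ is the set of pairs. We identify a set of pairs with its union in $E$.

We write $L_S$ for the space of complex signals supported in $S$. Define
$$q_\chi(x)=\hat x(\chi)\hat x(\bar\chi),\qquad \beta^\pm_\chi(x,u)=\hat x(\chi)\hat u(\bar\chi)\pm\hat x(\bar\chi)\hat u(\chi).$$
For real signals $q(x)=|\hat x|^2$. The differential of $q$ at $p$ is $J(p)=\beta^+(p,\cdot)$.

Products of vectors are entry-wise. A *divisor* of a vector space means an irreducible hypersurface defined by a homogeneous polynomial. A vector of polynomials is *primitive* if its entries have no common factor.

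## 2. Contribution and perspective

A set is *asymmetric* if no reflection $s\mapsto a-s$ and no non-zero shift preserves it.

**Definition 2.1.** A set $S\subset A$ is *$C$-nondegenerate* if both $X=S$ and $X=A\setminus S$ satisfy the following conditions.

- **(N1)** No non-zero linear combination of at most $g=10C^2$ characters vanishes on $X$.
- **(N2)** If $H\ne0$ is a subgroup and $X+H\ne A$, then $|X+H|\ge|X|+C|H|$.

**Theorem 2.2.** *Let $N$ be any positive integer. Let $S\subset\mathbb Z_N$ be asymmetric and $22$-nondegenerate, with $K=|S|\le N/2-22$. If $|S-S|>K$, then $S$ has generic uniqueness.*

The range of $K$ is optimal up to the additive constant, because there are only $\lfloor N/2\rfloor+1$ equations.

Condition (N1) also concerns cosets. By [4], an equation $a_1\zeta_1+\dots+a_n\zeta_n=1$ has at most $(n+1)^{3(n+1)^2}$ solutions in roots of unity with no vanishing subsum. Splitting a vanishing sum into minimal vanishing subsums shows that the zero set of a $g$-term combination of characters is a union of boundedly many cosets.

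Theorem 2.2 is therefore an inverse theorem. In any counterexample to the conjecture with $K\le N/2-22$, either $S$ is symmetric, or $S$ or its complement is nearly periodic or lies in a proper union of boundedly many cosets.

Our second result is the solvent rule.

**Theorem 2.3.** *Let $\Omega\subset(\mathbb R/\mathbb Z)^d$ be Jordan measurable with $0<\operatorname{vol}\Omega<1/2$. Assume that no point reflection and no non-zero translation preserves $\Omega$ up to a null set. Then*
$$S_n=\{s\in\mathbb Z_n^d: s/n\in\Omega\}$$
*has generic uniqueness for all sufficiently large $n$.*

If $\operatorname{vol}\Omega>1/2$, the unknowns outnumber the equations for large $n$, so this threshold is sharp.

Both results follow from Theorem 5.2, which holds in every finite abelian group. The proof first shows that $q$ is an immersion outside a set of codimension two. It then shows that every generic ambiguity is a rational map, and that every rational ambiguity is linear. Finally, it classifies the linear ambiguities using difference sets and Schur rings over dihedral groups.

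Several questions remain open.

- **Exceptional supports.** We do not classify symmetric or degenerate supports, and many of them should have generic uniqueness. In particular, (N1) excludes $K<4840$ from Theorem 2.2.
- **The last few sparsity levels.** The range $N/2-22<K\le N/2$ is not covered.
- **The model.** We treat generic real values and exact data, without space-group symmetry. We give no algorithm or stability estimate.

## 3. Prior art

Bendory and Edidin checked small cases of their conjecture by computing Hilbert polynomials [2]. For the aperiodic auto-correlation, uniqueness is known for generic signals whose support is not a progression [10] and, with small exceptions, for collision-free signals [16].

For the periodic problem, Edidin and Suresh reached the threshold $N/2$ for signals sparse in a generic basis [3]; see also [1]. Those results do not apply to the standard basis. In the standard basis, Ghosh and Rigollet obtained local uniqueness for collision-free signals and for random symmetric signals of sparsity $O(N/\log^5N)$ [6]. Zhang and Zhang proved generic local stability on known random supports of size $N^{1-\varepsilon}$, and global stability for non-negative signals on known random supports of size $O(\sqrt N)$ [18]. Theorems 2.2 and 2.3 are global and deterministic, reach density $1/2$, and include recovery of the support.

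We borrow several ideas. Appendix A uses Hamidoune's method of atoms [9]. Appendix B uses the linear Kneser theorem of Mirandola and Zémor [15], and its block counts resemble those of planar rigidity theory [13]. Step 5 of Proposition 4.6 parallels the linear Vosper theorem in [15]. Proposition 4.7 is a form of the Noether–Fano method [12]. Recovering unknown combinatorial data from a measurement variety is also the strategy of [7].

## 4. Uniqueness for generic signals

Except in Section 4.2, we assume from now on that
$$S\text{ is }C\text{-nondegenerate for an integer }C\ge e+20,\qquad K\le N/2-C,\qquad |S-S|>K.\tag{H}$$

### 4.1. Preliminaries

The longer proofs of this subsection are in the appendices.

#### 4.1.1. Ranks

Put $L=L_S$ and $L(B)=\{x\in L:\hat x|_B=0\}$ for $B\subset E$. Let $r(B)$ be the codimension of $L(B)$ in $L$, and let $Z=L(\{\mathbf 1\})$. We call $B$ *dependent* if $r(B)<|B|$, and *spanning* if $r(B)=K$.

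By (N1), any $g$ characters are independent, and every non-zero $x\in L$ has more than $g$ non-zero Fourier coefficients. Also $r(\bar B)=r(B)$.

**Lemma 4.1.**

1. *If $B$ is dependent, then $r(B)\ge (K-C)|B|/N+C$.*
2. *If $B$ is not spanning, then $r(B)+|E\setminus B|/2\ge K+C$.*
3. *If $B$ and $E\setminus B$ both have at least four elements, then $r(B)+r(E\setminus B)\ge K+2$.*

#### 4.1.2. Phases

A subspace $U\subset\mathbb C^\Lambda$ is *indecomposable* if $\alpha U\subset U$ holds only for constant vectors $\alpha$. Every subspace is a direct sum of indecomposable ones on disjoint sets of coordinates, which we call its *blocks*.

**Lemma 4.2.** *Let $W\subset(\mathbb C^2)^\Lambda$ be a subspace. Let $p$ be a generic point of an irreducible cone $X\subset W$, and suppose every $p_\pi\neq0$. Put*
$$b(u)=(\det(p_\pi,u_\pi))_\pi,\quad U=b(W),\quad \tau=b(T_pX),\quad \mathfrak a=\{\alpha\in\mathbb C^\Lambda:\alpha p\in W\}.$$
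*Then $\dim W=\dim U+\dim\mathfrak a$ and $\mathfrak a\tau\subset U$. In particular, if $\tau=U$ is indecomposable, then $\dim W=\dim U+1$.*

*Proof.* The kernel of $b$ is $\mathfrak ap$. Its dimension is locally constant on $X$, so each $\alpha\in\mathfrak a$ extends to a local section. Differentiating gives $\dot\alpha p+\alpha\dot p\in W$. Applying $b$ gives $\alpha\,b(\dot p)\in U$. ∎

Order each pair, and define the *phase* $\theta_\pi(x)=[\hat x(\chi):\hat x(\bar\chi)]\in\mathbb P^1$. Where both phases are defined, $\beta^-_\pi(p,u)=0$ means $\theta_\pi(u)=\theta_\pi(p)$, and $\beta^+_\pi(p,u)=0$ means $\theta_\pi(u)=-\theta_\pi(p)$. For $\Lambda\subset\Pi$, let $t_X(\Lambda)$ be the dimension of the image of $X$ under $(\theta_\pi)_{\pi\in\Lambda}$.

**Lemma 4.3.** *Let $W\in\{L,Z\}$ and $k=\dim W$. Let $X$ be $W$ or a divisor of $W$, and let $c\in\{0,1\}$ be its codimension.*

1. *If $B=\bar B$ is not spanning and $t_X(\Pi\setminus B)\le K-r(B)+3$, then $t_X(\Pi\setminus B)\ge k-2c-1$. In particular, this lower bound holds when $B$ consists of at most two pairs.*
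2. *If $X$ is a divisor of $L$, $\Pi=\Lambda\sqcup\Lambda'$ and $t_X(\Lambda)+t_X(\Lambda')\le K+1$, then $\Lambda$ or $\Lambda'$ has at most five pairs.*

Let $M_\Lambda(p):W\to\mathbb C^\Lambda$ be the map $u\mapsto(\beta^-_\pi(p,u))_{\pi\in\Lambda}$. It kills $p$. Hence the vector of signed maximal minors of any set $I$ of $k-1$ rows equals $\Psi_I(p)\,p$, where $\Psi_I$ is a form of degree $k-2$.

A divisor of $W$ is *$\Lambda$-ruled* if $\dim\ker M_\Lambda(p)\ge2$ at its generic point. A divisor $X$ that is not $\Lambda$-ruled has $t_X(\Lambda)=k-2$.

**Lemma 4.4.** *Suppose $\Lambda$ omits at most one pair and $\{P=0\}$ is a $\Lambda$-ruled divisor of $W$. Then $\Psi=(\Psi_I)$ is $P$ times a non-zero constant vector. Thus this divisor is unique and has degree $k-2$, and the forms $\beta^-_\pi|_{W\times W}$, $\pi\in\Lambda$, span a space of dimension $k-1$.*

### 4.2. An impossibility result

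Nearly periodic supports must be excluded in some form.

**Proposition 4.5.** *Suppose a subgroup $H$ contains more than $|S+H|-|S|$ pairs $\{h,-h\}$ with $2h\ne0$. Then $S$ does not have generic uniqueness.*

*Proof.* For an odd real filter $w$ supported in $H$, the signal $w*x$ is supported in $S+H$ and satisfies $\beta^+(x,w*x)=0$. By counting dimensions, some $w\neq0$ has $w*x\in L_S$. For generic $x$ the transform $\hat x$ has no zeros, so $w*x\ne0$. The constant rank theorem now gives a real fiber of positive dimension through $x$. ∎

For example, take $N=7n$ with $n\ge3$, $H=\langle7\rangle$ and $S=\{0,1,3\}+H$. Here $K=3N/7$ and every difference occurs, yet uniqueness fails.

### 4.3. The singular locus

**Proposition 4.6.** *The set $\Sigma=\{p\in L:J(p)|_L\text{ is not injective}\}$ has codimension at least two.*

*Proof.* **Step 1: kernels.** Let $X\subset\Sigma$ be as in Lemma 4.3, and let $n=\dim\ker J(p)$ for generic $p\in X$. Let $Y$ be the closure of the union of these kernels. It is irreducible, and $Y\subset\Sigma$ because $\beta^+$ is symmetric.

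Let $B=\bar B$ be maximal with $Y\subset L(B)$. This set contains every real character whose coefficient does not vanish on $X$. Outside $B$, a generic kernel vector has phases $-\theta(p)$. Therefore
$$t_X(\Pi\setminus B)+n\le\dim Y\le K-r(B).\tag{1}$$
Lemma 4.3(1) then gives
$$r(B)+n\le K-k+2c+1.\tag{2}$$

For $X=L$ this is impossible, since $\mathbf 1\in B$. So $\Sigma\ne L$. Suppose that $\Sigma$ contains a divisor $D$. Then (2) gives $e-1\le r(B)\le2$, so $e\le2$.

**Step 2: no divisor in $\Sigma$ is $\Pi$-ruled.** The forms $\beta^+_\chi$ on $L$ span a space of dimension $|S-S|$. The forms $\beta^-_\chi$ span a space whose dimension is the number of classes $\pm d$ in $S-S$ with $2d\ne0$. If $\{P=0\}\subset\Sigma$ is $\Pi$-ruled, Lemma 4.4 gives $|S-S|\le K-1+e$. This forces $e=2$ and $|S-S|=K+1$.

Let $\ell_0,\ell_1$ be the Fourier coefficients at the real characters $\mathbf 1,\chi_1$. Complete $\ell_0^2,\ell_1^2$ by $Q_1,\dots,Q_{K-1}$ to a basis of the span of the $q_\chi$. The signed maximal minors of the resulting $(K+1)\times K$ Jacobian give a non-zero relation among its rows.

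The minor omitting $Q_i$ has degree $K$ and is divisible by $\ell_0\ell_1P$, so it equals $c_i\ell_0\ell_1P$. The constants $c_i$ are not all zero, since $\ell_0,\ell_1$ are independent. The relation shows that $\sum c_iQ_i$ is a quadratic form in $\ell_0,\ell_1$.

Every combination of the $q_\chi$ has a matrix with constant diagonal. Since $\chi_1$ is not constant on $S$, the coefficient of $\ell_0\ell_1$ must vanish. Thus $\sum c_iQ_i\in\operatorname{span}(\ell_0^2,\ell_1^2)$, a contradiction.

**Step 3: $Z\subset\Sigma$.** If $D=L(\{\chi\})$ for a real character $\chi$, multiply signals by $\chi$. This preserves $\Sigma$ and takes $D$ to $Z$. Otherwise $\mathbf 1\in B$, so $B$ contains no pair. Step 2 gives $t_D(\Pi)=K-2$, and (1) yields $Y=Z$.

Now apply Step 1 to $X=W=Z$. We get $n=1$, the set $B$ contains no pair, and $Y$ is a divisor $D'=\{P'=0\}$, say of degree $\delta$. The kernel is spanned by a primitive homogeneous polynomial map $v:Z\to L$ of degree $d\ge1$, which dominates $D'$.

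Unique factorization in $\beta^+(p,v)=0$ gives
$$\hat v(\chi)=\kappa_\chi\hat p(\chi),\qquad \kappa_{\bar\chi}=-\kappa_\chi\qquad(\chi\ne\mathbf 1).$$
Here $\kappa_\chi$ is a non-zero form of degree $d-1$ whenever $\chi$ is not real. Differentiating $\beta^+(p,v)=0$ gives, on pairs,
$$J(p)\,dv_p(u)=-\kappa\,M_\Pi(p)u.\tag{3}$$

Call a divisor of $Z$ *special* if it is $\Lambda$-ruled for some $\Lambda$ omitting at most one pair. Special divisors have degree $K-3$. We claim that at the generic point of any other divisor $\Delta\subset Z$,
$$\dim\ker J(p)=1\quad\text{and}\quad dv_p\text{ is injective}.\tag{4}$$

Apply Step 1 to $\Delta$. By (2), the set $B$ contains at most one pair, so $t_\Delta(\Pi\setminus B)=K-3$. If $n\ge2$, then (1) shows that $B$ contains no pair and that $Y$ is a $\Pi$-ruled divisor, contrary to Step 2. So $n=1$. If $dv_p(u)=0$, then (3) gives $u\in\ker M_{\Pi\setminus B}(p)=\mathbb Cp$. But $dv_p(p)=d\cdot v(p)\ne0$. This proves (4).

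**Step 4: $d=1$.** For $p\in Z$, the vector of signed minors of any set $I$ of $K-1$ rows of $J(p)$ equals $G_I(p)v(p)$. The vector $G$ has degree $K-1-d$ and represents $\operatorname{im}J(p)$ in Plücker coordinates. Write $G=hG_0$ with $G_0$ primitive. We first show that $\deg G_0\ge2$.

A combination of the $q_\chi$ that vanishes on $Z$ has matrix $(u_s+u_{s'})$ with constant diagonal, so it is a multiple of $q_{\mathbf 1}$. Hence $\mathcal W=\operatorname{span}\beta^+(Z,Z)$ has dimension $|S-S|-1\ge K$ and contains every $\operatorname{im}J(p)$, $p\in Z$. Thus $G_0$ is not constant.

If $G_0$ is linear, it parametrizes a linear space in a Grassmannian. There are two possibilities.

- The images lie in one $K$-dimensional space. Then they are hyperplanes $\ker\omega(p)\subset\mathcal W$, with $\omega$ linear and non-zero. The form $\omega(p)\big(\beta^+(p',p'')\big)$ on $Z$ is skew in $p,p'$ and symmetric in $p',p''$. It therefore vanishes, so $\omega=0$.
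- The images contain one $(K-2)$-dimensional space $\mathcal W_0$. Modulo $\mathcal W_0$ we then have $\beta^+(p,u)=a(u)\gamma(p)$, where $a$ is a linear form and $\gamma$ is linear of rank at least two. Symmetry forces $a|_Z=0$, so $\mathcal W\subset\mathcal W_0$.

Both conclusions are false, so $d+\deg h\le K-3$. By (4), every prime factor of $h$ has degree $K-3$. Thus $G$ is primitive and $d\le K-3$.

Next we show that $\delta\le d$. This is clear if $D'=Z$. Otherwise consider the minor of $J(x)$ on the row $\mathbf 1$ and the rows $I$. It is $\hat x(\mathbf 1)$ times a polynomial that is divisible by $P'$ and restricts on $Z$ to $\pm G_I\hat v(\mathbf 1)$. Since $G$ is primitive, $P'|_Z$ divides the non-zero form $\hat v(\mathbf 1)$, which has degree $d$.

Suppose $d\ge2$. For each pair $\pi$, a prime factor of $\kappa_\pi$ has degree at most $K-4$, so its zero set is not special. By (4), the map $v$ sends this zero set dominantly onto $L(\pi)$. Hence $D'\supset L(\pi)$ for every $\pi$. Taking three pairs, whose six coefficients are independent, gives $3\le\delta\le d$.

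The vector $\bigwedge^{K-1}dv$ has degree $(K-1)(d-1)$. Any common prime factor of its entries is special by (4), and so divides no $\kappa_\pi$. By (3), it defines the unique $\Pi$-ruled divisor of $Z$.

This factor occurs at most once. Indeed, complete $p$ to a basis $p,u_2,\dots,u_{K-1}$ of $Z$. By (3) and Lemma 4.4, $\bigwedge_iJ(p)dv_p(u_i)$ vanishes to order at most one along the divisor. Since $J(p)v=0$, it is locally a regular linear function of $v\wedge\bigwedge_i dv_p(u_i)$.

The non-zero covector $\nabla P'(v(p))$ annihilates the image of $dv_p$. It is therefore a polynomial multiple of the primitive part of $\bigwedge^{K-1}dv$. Comparing degrees gives
$$(d-1)d\ge(\delta-1)d\ge(K-1)(d-1)-(K-3).$$
Thus $(d-2)(d+1)\ge(K-1)(d-2)$, and so $d\ge K-2$. This contradiction proves $d=1$.

**Step 5: $d=1$ is impossible.** Now the $\kappa_\chi$ are constants. Suppose $p\mapsto v(p)-\lambda p$ has a non-zero kernel, and put $B=\{\chi\ne\mathbf 1:\kappa_\chi=\lambda\}$. The kernel lies in $L(E\setminus B)$ and the image lies in $L(B)$. Hence $r(B)+r(E\setminus B)\le K+1$. But $|B|>g$ and $B$ contains no pair, so this contradicts Lemma 4.1(3).

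Thus every non-zero member of the pencil spanned by $v$ and the inclusion $Z\subset L$ is injective. Kronecker's normal form [5, Ch. XII] identifies $L$ with the polynomials in $z$ of degree at most $K-1$, the subspace $Z$ with those of degree at most $K-2$, and $v$ with multiplication by $z$.

Under this identification, $\hat x(\chi)$ is a multiple of $x(\kappa_\chi)$ for $\chi\neq\mathbf 1$, and $\hat x(\mathbf 1)$ is a multiple of the leading coefficient. So every $q_\chi$ is a combination of the $K$ coefficients of the even polynomial $x(z)x(-z)$. This gives $|S-S|\le K$, contrary to (H). ∎

### 4.4. Rational ambiguities

The next statement allows an arbitrary competing support.

**Proposition 4.7.** *Let $|T|=K$. Let $\psi:L_T\dashrightarrow L$ be a dominant rational map, homogeneous of degree one, with $q\circ\psi=q$. Then $\psi$ is linear.*

*Proof.* Suppose $x=\psi(y)$ has a pole along a divisor, and let $w_\chi$ be the order of $\hat x(\chi)$ there. Then $w_\chi+w_{\bar\chi}\ge0$. For $i\geq1$ put $B_i=\{w\le-i\}$, so that $\bar B_i\subset\{w\ge i\}$.

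Choose $K$ independent characters greedily, in order of decreasing $w$. Their total weight is
$$\sum_{i\ge1}\big(r(\{w\ge i\})+r(E\setminus B_i)-K\big)\ \ge\ \sum_{i\ge1}\big(r(B_i)+r(E\setminus B_i)-K\big).$$
Every term on the right is non-negative. The leading polar coefficient of $x$ is a non-zero signal with spectrum in $B_1$, so $|B_1|>g$. The complement of $B_1$ contains $\bar B_1$. By Lemma 4.1(3), the total weight is at least two.

Over the chosen characters, the volume form is $\prod\hat x(\chi)\cdot\bigwedge d\log\hat x(\chi)$. The second factor has at most a simple pole. So $\det d\psi$ vanishes along every polar divisor of $\psi$.

It follows that $\det d\psi$ has no poles. Being homogeneous of degree zero, it is a non-zero constant. Thus $\psi$ has no polar divisor, and it is a polynomial map of degree one. ∎

### 4.5. Generic recovery with known support

**Proposition 4.8.** *Let $\Gamma$ be an irreducible component of $\{(x,y)\in L^2:q(x)=q(y)\}$ that dominates the first factor. Then $\Gamma$ is the graph of a linear automorphism.*

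*Proof.* By Proposition 4.6, the map $q$ is generically finite and sends every divisor to a set of dimension $K-1$. So $\Gamma$ is a $K$-dimensional cone dominating both factors. Let $\nu$ be a discrete valuation of $\mathbb C(\Gamma)$ over a divisor $\Delta\ne Z$ of the $x$-space. We show that $\nu$ is unramified.

It suffices to find a smooth birational model of the $y$-space on which $\nu$ has a center, with $q$ a regular immersion at the generic point of that center. Near such a point, the fiber product is the intersection of two $K$-dimensional submanifolds. Since it contains $\Gamma$, the two coincide, and the projection to $x$ is a local isomorphism.

If $y$ is regular at $\nu$, its center has dimension at least $\dim q(\Delta)=K-1$. Proposition 4.6 then shows that $L$ itself is such a model. Assume from now on that $y$ has a pole.

**The shape of the pole.** Put $E_j=\{\chi:\nu(\hat y(\chi))=j\}$. Let $L_j$ be the restriction to $E_j$ of the transforms of $L(\bigcup_{i>j}E_i)$. Then $\sum_j\dim L_j=K$. The leading coefficients of $\hat y$ on a non-empty $E_j$ form a non-zero vector of $L_j$ over the residue field.

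We have $\nu(\hat y(\chi))+\nu(\hat y(\bar\chi))=0$, unless $q_\chi$ vanishes on $\Delta$, in which case the sum is positive. After discarding the zero coordinates, $q(\Delta)$ lies in the closure of the product of $q(L_0)$ with the sets
$$\{(u(\chi)u'(\bar\chi))_\chi:u\in L_{-j},\ u'\in L_j\},\qquad j>0.$$
Each $j$ with $L_{-j}\oplus L_j\ne0$ loses at least one dimension. So there is exactly one such $j$.

Write $E=E_-\sqcup E_0\sqcup E_+$ accordingly. Then $\bar E_-\subset E_+$ and $|E_-|>g$. Also $\mathbf 1\in E_0$, because $\Delta\ne Z$. Choose a splitting $L=V_-\oplus V_0\oplus V_+$ with
$$V_-=L(E_0\cup E_+),\qquad V_-\oplus V_0=L(E_+).$$
Note that $V_0\ne0$.

Use the birational coordinates $y=s^{-1}y_-+y_0+sy_+$, with a suitable coordinate of $y_-$ set to $1$. Then $\nu(s)=j$, and $y_-,y_0,y_+$ are regular at $\nu$. The map $q$ is regular in these coordinates, and
$$q_\chi=(\hat y_-+s\hat y_0+s^2\hat y_+)(\chi)\,\hat y_+(\bar\chi)\qquad(\chi\in E_-).$$
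Since $\dim q(\Delta)=K-1$, the center of $\nu$ is all of $\{s=0\}$, and $q$ restricted to it is generically an immersion.

**Transversality.** It remains to show that $\partial_sq$ is not tangent to $q(\{s=0\})$. Suppose it is. Then, for generic $y_\pm$ and every $y_0\in V_0$,
$$\Big(\frac{\hat y_0(\chi)}{\hat y_-(\chi)}\Big)_{\chi\in E_-}\in U:=\Big\{\Big(\frac{\hat u(\chi)}{\hat y_-(\chi)}+\frac{\hat u'(\bar\chi)}{\hat y_+(\bar\chi)}\Big)_{\chi\in E_-}:u\in V_-,\ u'\in V_+\Big\}.\tag{5}$$
The tangent space of $q(\Delta)$ is a direct sum over the blocks of $U$ and one further part, consisting of all other coordinates.

For any $\Lambda\subset\Pi$ we have $\dim q_\Lambda(\Delta)\ge t_\Delta(\Lambda)-1$. To see this, choose $t_\Delta(\Lambda)$ pairs whose phases are algebraically independent on $\Delta$. The corresponding forms $\beta^-_\pi(p,\cdot)$ are independent for generic phases. So are the forms $\beta^+_\pi(p,\cdot)$, which are obtained by negating those phases. Restricting to $T_p\Delta$ loses at most one dimension.

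Consequently, any division of the parts into two groups, with pairs $\Lambda$ and $\Lambda'$, has $t_\Delta(\Lambda)+t_\Delta(\Lambda')\le K+1$. By Lemma 4.3(2), one part contains all but five pairs. Otherwise every part would have at most five pairs, and some union of parts would have between six and ten. As $|E_-|>g$, this large part is a block $B\subset E_-$ of $U$.

Let $W$ consist of the vectors $(\hat u(\chi),\hat u'(\bar\chi))_{\chi\in B}$ with $u\in V_-\oplus V_0$ and $u'\in V_+$. Let $X\subset W$ be the subspace obtained from $u\in V_-$. By (5), both $b(X)$ and $b(W)$ equal $U|_B$ after rescaling coordinates. Lemma 4.2 gives
$$\dim W=\dim U|_B+1=\dim X.$$
So for $0\ne u_0\in V_0$ there is $u_-\in V_-$ with $u_0-u_-\in L(B\cup\bar B)$. This non-zero signal has at most $10+e$ non-zero Fourier coefficients, contrary to (N1). Thus $\nu$ is unramified.

**Conclusion.** Slice the cone $\Gamma$ by $\hat x(\mathbf 1)=1$. We obtain a finite extension of the function field of $\mathbb A^{K-1}$ that is unramified in codimension one. The Zariski–Nagata purity theorem [8, X.3.1] says that a normal finite cover of a smooth variety with this property is étale. Affine space is simply connected, so the extension is trivial. Hence $y$ is a rational function of $x$, and Proposition 4.7 applies. ∎

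## 5. Group-theoretic considerations

### 5.1. Linear ambiguities

Let $\mathcal D$ be the group of maps $s\mapsto\pm s+a$, and write $\operatorname{sgn}\gamma$ for the sign. Let $\mathcal D_0$ be the normal subgroup with $a\in2A$. Its order is $2m$, where $m=N/e$.

For $f:\mathcal D\to\mathbb C$, define an operator on $\mathbb C^A$ by
$$\Phi_f=\sum_\gamma\operatorname{sgn}(\gamma)f(\gamma)\gamma.$$
This takes convolution to composition and inversion to transposition. If $f_+,f_-$ are the restrictions of $f$ to shifts and to reflections, then
$$\Phi_f[t,s]=f_+(t-s)-f_-(t+s),\qquad \widehat{\Phi_fy}(\chi)=\hat f_+(\chi)\hat y(\chi)-\hat f_-(\chi)\hat y(\bar\chi).\tag{6}$$
In particular, $\Phi_f=0$ if $f$ is constant on each coset of $\mathcal D_0$.

Define a graph $\mathcal G(T,S)$ on $\mathcal D$ as follows. Whenever $1_T(s)\ne1_S(t)$, join the shift and the reflection that send $s$ to $t$. Edges stay inside cosets of $\mathcal D_0$, and $\gamma$ is isolated exactly when $\gamma T=S$. Let $P_S$ denote the coordinate projection onto $L_S$. By (6),
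$$\Phi_fP_T=P_S\Phi_f\iff f\text{ is constant on the components of }\mathcal G(T,S).\tag{7}$$

Every linear isomorphism $\psi:L_T\to L$ with $q\circ\psi=q$ is the restriction of such a $\Phi_f$. Indeed, by unique factorization, $\psi$ multiplies the two coefficients of each pair by reciprocal constants, possibly after swapping them. It multiplies the coefficient at each real character by $\pm1$. These formulas extend $\psi$ to an operator of the form (6). The extension preserves $\sum_sx[s]^2$, so it also maps $L_{A\setminus T}$ onto $L_{A\setminus S}$.

### 5.2. Support recovery

**Lemma 5.1.** *Suppose $\mathcal D_0\setminus\{1\}$ is connected in $\mathcal G(S,S)$. If a coset of $\mathcal D_0$ is disconnected in $\mathcal G(T,S)$, then it contains an element $\gamma$ with $\gamma T=S$.*

*Proof.* Choose a component $X$ of the coset with $|X|=m-i$ for some $i\ge0$. Let $X_+,X_-\subset A$ be the parameters of its shifts and reflections. Put $\Phi=\Phi_{1_X}$ and $\delta=|X_+|-|X_-|$.

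The operator $\Phi\Phi^{\mathsf T}$ commutes with $P_S$. By (7), the function $1_X*1_{X^{-1}}$ takes a constant value $\lambda$ on $\mathcal D_0\setminus\{1\}$. Put $n=|X|-\lambda$. Counting gives
$$\Phi\Phi^{\mathsf T}=nI,\qquad n(2m-1)=m^2-i^2>0.$$
In Fourier coordinates, the first identity implies that $\delta^2=n$ and that $\hat1_{X_+}\hat1_{X_-}=0$ at non-real characters.

The second identity implies that $2m-1$ divides $4i^2-1$. Therefore $i^2\ge m/2\ge n$, and
$$\max(|X_+|,|X_-|)=\tfrac12(m-i+\sqrt n)\le m/2.\tag{8}$$

Choose a coset of $2A$ in which $S$ has density $\rho<1/2$. Let $S'$ be its intersection with $S$, which is non-empty by (N1), and put $K'=|S'|$. The invertible map $\Phi$ takes $L_{T'}$ onto $L_{S'}$, where $T'$ is the part of $T$ in a corresponding coset. The vector $\Phi1_{T'}$ has sum $\delta K'$ and squared norm $\delta^2K'$. By Cauchy–Schwarz it equals $\delta1_{S'}$.

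Hence $\hat1_{X_+}\hat1_{T'}$ equals $|X_+|\hat1_{S'}$ at real characters, and equals $0$ or $\delta\hat1_{S'}$ at the others. Put $\mu=\min(|X_+|,|X_-|)$. By Parseval's identity, the number of $(s,a)\in T'\times X_+$ with $s+a\notin S$ is
$$K'\big((1-\rho)|X_+|-\rho'\delta\big)\ge K'(1-\rho)\mu$$
for some $\rho'\in[0,1-\rho]$.

Each such $(s,a)$ gives an edge, so $2s+a\in X_-$. For fixed $s$, the number of $a\in X_+$ with this property is $|X_+||X_-|/m$, since only real characters contribute. By (8), this is at most $\mu/2$.

Thus $(1-\rho)\mu\le\mu/2$, which forces $\mu=0$. Every edge joins a shift to a reflection, so $X$ is an isolated vertex. ∎

**Theorem 5.2.** *Let $A$ be any finite abelian group. Suppose $S$ is asymmetric, satisfies* (H)*, and $\mathcal D_0\setminus\{1\}$ is connected in $\mathcal G(S,S)$. Then $S$ has generic uniqueness.*

*Proof.* By Lemma 5.1 and asymmetry, all cosets other than $\mathcal D_0$ are connected in $\mathcal G(S,S)$. So every $\Phi_f$ commuting with $P_S$ is scalar. Proposition 4.8 now shows that the generic fiber of $q|_L$ is $\{\pm x\}$. Equivalently, $x\mapsto(q(x),\hat x(\mathbf 1))$ is birational onto its image.

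Let $|T|\le K$. If the closure of $q(L_T)$ does not contain $q(L)$, then a generic $x\in L$ has no partner in $L_T$. Otherwise the two closures coincide and $|T|=K$. The equations $q(x)=q(y)$ and $\hat x(\mathbf 1)=\hat y(\mathbf 1)$ then define a dominant rational map $L_T\dashrightarrow L$, homogeneous of degree one.

By Proposition 4.7 this map is linear, so it comes from a non-zero $\Phi_f$ satisfying (7). Some coset of $\mathcal D_0$ is therefore disconnected in $\mathcal G(T,S)$. Lemma 5.1 gives $\gamma T=S$, and any partner $y\in L_T$ of a generic $x$ satisfies $\gamma y=\pm x$.

There are finitely many sets $T$, and a proper algebraic subset of $L$ meets $\mathbb R^S$ in a proper algebraic subset. ∎

### 5.3. Proof of Theorem 2.2

A *Schur partition* of a finite group is a partition that has $\{1\}$ as a part, is stable under inversion, and whose indicator functions span an algebra under convolution. It is *primitive* if no proper non-trivial subgroup is a union of parts. Wielandt proved that a primitive Schur partition of a dihedral group has exactly two parts [17].

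Let $A=\mathbb Z_N$, so that $e\le2$ and (H) holds with $C=22$. By (7), the components of $\mathcal G(S,S)$ inside the dihedral group $\mathcal D_0$ form a Schur partition. By Theorem 5.2 and Wielandt's theorem, it suffices to show that this partition is primitive.

Let $\mathcal K\ne1$ be a subgroup of $\mathcal D_0$ that is a union of components, and let $H$ be its group of shifts. If $H=0$, the reflection in $\mathcal K$ is isolated, contrary to asymmetry. So $H\ne0$.

Call a coset of $H$ *mixed* if it meets both $S$ and its complement. If $s+H$ is mixed, an edge joins a shift by some $h\in H$ to the reflection with parameter $2s+h$. That reflection lies in $\mathcal K$. The reflection parameters of $\mathcal K$ form at most one coset of $H$, and doubling is at most two-to-one on the cyclic group $A/H$. So at most two cosets are mixed.

Therefore $|X+H|<|X|+2|H|$ for both $X=S$ and $X=A\setminus S$. By (N2), every coset is mixed. Then $H$ has index at most two and $\mathcal K$ contains a reflection, so $\mathcal K=\mathcal D_0$. ∎

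## 6. Higher dimensional auto-correlations

*Proof of Theorem 2.3.* We verify the hypotheses of Theorem 5.2 for large $n$, with $C=2^d+20$. We have $K/N\to\operatorname{vol}\Omega<1/2$.

**Nondegeneracy.** Both $S_n$ and its complement contain boxes of side $\eta n$ for a fixed $\eta>0$. A combination of $g$ characters vanishing on a box of side $g$ is zero, by applying Vandermonde's determinant one coordinate at a time. This proves (N1).

Suppose (N2) fails for infinitely many $n$, with sets $X$ and subgroups $H$. Some coset of $H$ misses a box of side $\eta n$, so $H$ has index at least $\eta n$. Hence $|X\triangle(X+h)|=o(N)$ uniformly in $h\in H$. Choose $h\in H$ such that a coordinate of $h/n$ has distance at least $1/3$ from zero. A limit point of these elements is a non-zero translation preserving $\Omega$ up to a null set. This is a contradiction.

**Differences.** Let $O$ be the interior of $\Omega$. By Kneser's theorem for connected compact groups [11], the inequalities $\operatorname{vol}(O-O)\le2\operatorname{vol}O<1$ imply that $O$ is the preimage of an interval under a character, up to a null set. Such a set is preserved by a point reflection. Hence $\operatorname{vol}(O-O)>2\operatorname{vol}O$.

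Choose a finite union of closed boxes inside $O-O$ with volume greater than $2\operatorname{vol}O$. By compactness, all its grid points are differences of points of $S_n$ for large $n$. Thus $|S_n-S_n|>K$.

**Connectivity.** For every point $a$ of the torus, the open set $\{s\in O:a-s\notin\overline\Omega\}$ is non-empty. By compactness it contains a ball whose radius is independent of $a$. So for large $n$, every $a\in\mathbb Z_n^d$ can be written as $s+t$, with $s,s+u\in S_n$ and $t,t+u\notin S_n$ for each standard basis vector $u$.

The reflections with parameters $a$ and $a+2u$ are then both joined to the shift by $t-s$. Hence all reflections of $\mathcal D_0$ lie in one component, and no reflection preserves $S_n$. By (N2), no non-zero shift preserves $S_n$, so each is joined to a reflection. Thus $S_n$ is asymmetric and $\mathcal D_0\setminus\{1\}$ is connected. ∎

## Appendix A. Proof of Lemma 4.1

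Let $X$ satisfy (N1) and (N2), and let $r_X(B)$ be the rank of the characters in $B$ restricted to $X$. We show that if $0\le\sigma\le\min\{1/2,(|X|-C)/N\}$, then
$$\varphi(B):=r_X(B)-\sigma|B|\ge C\quad\text{whenever }r_X(B)<|B|.\tag{9}$$

The function $\varphi$ is submodular and invariant under translation in $E$. It is non-negative, since the translates of a fixed basis meet $B$ in $|X||B|/N$ elements on average. On independent sets, $\varphi(B)\ge|B|/2$.

Suppose the minimum $\mu$ of $\varphi$ over dependent sets is less than $C$. Take a minimizer $B$ of least size. For a translate $B'\ne B$,
$$\varphi(B\cap B')\le2\mu-\varphi(B\cup B')\le\mu.$$
So $B\cap B'$ is independent and has fewer than $2C$ elements.

Write the stabilizer of $B$ as $H^\perp$. If $B$ were a single coset of $H^\perp$, then $r_X(B)=|X+H|/|H|$ and $X+H\ne A$. This gives $\varphi(B)\ge C$, by (N2) if $H\neq0$ and by the choice of $\sigma$ if $H=0$. So $B$ contains two cosets. Translating one to the other shows that $|H^\perp|<2C$.

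Since $|B|>10C^2$, we can choose $\chi_1,\dots,\chi_j\in B$ in distinct cosets, with $j=4C+1$. The translates $\chi_iB$ are distinct. The $i$th meets the union of its predecessors in at most $8C^2$ elements, which include $\chi_i\chi_1,\dots,\chi_i\chi_{i-1}$. This intersection is independent by (N1). Submodularity gives
$$\varphi\Big(\bigcup_i\chi_iB\Big)\le j\mu-\sum_{i=1}^j\frac{i-1}2=j(\mu-C)<0.$$
This contradiction proves (9).

Part (1) is (9) for $X=S$. For part (2), take $X=A\setminus S$ and $\sigma=1/2$, and use
$$r_X(E\setminus B)=|E\setminus B|-(K-r(B)).$$
Part (3) follows from (N1) if one side spans, from (1) if both sides are dependent, and from (2) in the remaining case. ∎

## Appendix B. Proof of Lemma 4.3

We use the following case of [15, Theorem 3.3]. If the span $\mathfrak a\tau$ of the entry-wise products of two non-zero subspaces is indecomposable, then
$$\dim\mathfrak a\tau\ge\dim\mathfrak a+\dim\tau-1.\tag{10}$$

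We first show that every $\Lambda\subset\Pi$ has a partition into blocks for which
$$t_X(\Lambda)\ge\sum_{B\text{ dependent}}(r(B)-3)+\#\{\text{pairs in independent blocks}\}-2.\tag{11}$$
We also show that $t_X(\Lambda)\ge k-2c-1$ if one of these blocks spans. Write $X_B,W_B$ for the closures of the projections to the Fourier coefficients in $B$, and use the notation of Lemma 4.2.

**The case of linear $X$.** Take the blocks of $\tau$. Lemma 4.2, applied to the space $X_B$, gives
$$t_X(B)=\dim X_B-1\ge r(B)-3.$$
For a spanning block this equals $k-c-1$.

An independent block with $n$ pairs and $t_X(B)<n$ must have $n\le2$. Its deficit $n-t_X(B)$ is at most the codimension of $X_B$ in $\mathbb C^{2n}$. Any three such blocks have independent union, and $X$ has codimension at most two in $L$. So the total deficit is at most two.

**The case of non-linear $X$.** Take the blocks of $U$, and work inside one block $B$. We claim that $\dim\mathfrak a\le2$. We have $\tau\subset\mathfrak a\tau\subset U$, and $\tau$ has codimension at most one in $U$. If $\mathfrak a\tau=U$, the claim follows from (10).

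Otherwise $\mathfrak a\tau=\tau$. Suppose some $\alpha\in\mathfrak a$ is non-constant, with level sets $B_1,B_2,\dots$. Then $\tau$ splits along these sets. Since $U$ is indecomposable, $\tau|_{B_i}\ne U|_{B_i}$ for each $i$. Hence $X_{B_i}\neq W_{B_i}$, and the divisor $X$ is invariant under translation by $W\cap L(B_i)$.

Lift $\alpha p$ to $u\in W$. Then $u-\alpha_ip\in L(B_i)$, where $\alpha_i$ is the value of $\alpha$ on $B_i$. It follows that
$$p\in (W\cap L(B_1))+(W\cap L(B_2))\subset X.$$
There are finitely many such subspaces and $p$ is generic, so $X$ is linear. This contradiction proves the claim.

Thus $\dim U|_B\ge\dim W_B-2\ge r(B)-3$. An independent block with $n\ge2$ pairs would have $\dim U|_B\le n-1$. This forces $n=2$, and then contradicts $\dim W_B=4$. So independent blocks are single pairs, each contributing one dimension. Since $t_X(\Lambda)\ge\dim U-1$, both assertions follow.

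**Counting.** Let $B_1,\dots,B_h$ be disjoint dependent non-spanning subsets of $E$, and let $R$ be the rest of $E$. Then
$$\sum_i(r(B_i)-3)+|R|/2\ge K+C-6.\tag{12}$$
For $h=0$ use $K\le N/2-C$. For $h=1$ use Lemma 4.1(2), and for $h\ge2$ use Lemma 4.1(1).

For part (1), suppose no block of $\Pi\setminus B$ spans. Apply (12) to its dependent blocks, together with $B$ if $B$ is dependent. With (11), this gives
$$t_X(\Pi\setminus B)+r(B)\ge K+C-8-e/2>K+3,$$
contrary to the hypothesis. So a block spans, and the lower bound follows.

For part (2), if no block of $\Lambda$ or $\Lambda'$ spans, then (11) and (12) give
$$t_X(\Lambda)+t_X(\Lambda')\ge K+C-10-e/2>K+1.$$
So we may assume $t_X(\Lambda)\ge K-3$, and hence $t_X(\Lambda')\le4$. Any six pairs are independent, so their phases on a divisor have dimension at least five. Thus $\Lambda'$ has at most five pairs. ∎

## Appendix C. Proof of Lemma 4.4

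Let $\Delta=\{P=0\}$, and let $p\in\Delta$ be generic. Let $\Lambda'$ be $\Lambda$ or $\Lambda$ minus one pair. By Lemma 4.3(1), the kernel of $M_{\Lambda'}$ is a line at a generic point of $W$. In particular $\Psi\ne0$, and $\Lambda$ has at least $k-1$ pairs.

The closure of the union of the spaces $\ker M_{\Lambda'}(p)$ is irreducible, contains $\Delta$, and is not $W$. So it equals $\Delta$. Its dimension is
$$t_\Delta(\Lambda')+\dim\ker M_{\Lambda'}(p),$$
and $t_\Delta(\Lambda')\ge k-3$. Hence all these kernels equal one two-dimensional space $F\subset\Delta$.

No non-zero point of $F$ vanishes on two pairs of $\Lambda$. Otherwise, let $B$ be the set of pairs of $\Lambda$ on which such a point vanishes; we may fix $B$ for generic $p$. The phases of $\Delta$ on $\Lambda\setminus B$ are then phases of points of $W\cap L(B)$. Restoring the omitted pair gives
$$t_\Delta(\Pi\setminus B)\le\dim(W\cap L(B))\le\min\{K-r(B),\,k-4\},$$
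which contradicts Lemma 4.3(1).

Write $M=M_\Lambda$ and $U=\operatorname{im}M(p)$. By (N1), no coordinate vanishes on $U$. A non-zero $x\in F$ has the form $\alpha p$ on $\Lambda$, where $\alpha$ has at most one zero entry. So $M(x)$ has kernel $F$ and image $\alpha U$, of dimension $k-2$.

Complete $x$ to a basis $x,x'$ of $F$, with $x'=\alpha'p$ on $\Lambda$. We claim that $\alpha'U\ne\alpha U$. This is clear if $\alpha$ has a zero entry. Otherwise $\alpha'/\alpha$ has distinct entries, and equality would force $U=\mathbb C^\Lambda$. That is impossible, since $\dim U=k-2$.

Complete $x,x'$ to a basis $x,x',u_3,\dots,u_k$ of $W$. Up to a non-zero factor,
$$d\Psi_x(u)=M(u)x'\wedge M(x)u_3\wedge\dots\wedge M(x)u_k.$$
The vectors $M(u)x'=-M(x')u$ fill $\alpha'U$, so $d\Psi_x\ne0$.

Write $\Psi=PG$. Then $d\Psi_x=dP_x\otimes G(x)$. It follows that $G(x)\ne0$, and that $G(x)$ is the Plücker vector of $\alpha U+\alpha'U$. This space does not depend on $x\in F$.

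Thus $G|_F$ is a fixed vector times a binary form with no non-trivial zero. Such a form is constant, so $G$ has degree zero. Finally, the generic image of $M$ is the fixed $(k-1)$-dimensional space represented by $G$, which proves the assertion about the span. ∎

## References

1. T. Bendory, N. Dym, D. Edidin and A. Suresh, *A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM*, arXiv:2405.04354.
2. T. Bendory and D. Edidin, *Toward a mathematical theory of the crystallographic phase retrieval problem*, SIAM J. Math. Data Sci. 2 (2020); arXiv:2002.10081.
3. D. Edidin and A. Suresh, *The generic crystallographic phase retrieval problem*, arXiv:2307.06835.
4. J.-H. Evertse, *The number of solutions of linear equations in roots of unity*, Acta Arith. 89 (1999).
5. F. R. Gantmacher, *The Theory of Matrices*, Vol. 2, Chelsea, 1959.
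6. S. Ghosh and P. Rigollet, *Sparse multi-reference alignment: phase retrieval, uniform uncertainty principles and the beltway problem*, arXiv:2106.12996.
7. S. J. Gortler, L. Theran and D. P. Thurston, *Generic unlabeled global rigidity*, Forum Math. Sigma 7 (2019).
8. A. Grothendieck, *Revêtements étales et groupe fondamental (SGA 1)*, Lecture Notes in Math. 224, Springer, 1971.
9. Y. O. Hamidoune, *An isoperimetric method in additive theory*, J. Algebra 179 (1996).
10. K. Jaganathan, S. Oymak and B. Hassibi, *Sparse phase retrieval: uniqueness guarantees and recovery algorithms*, arXiv:1311.2745.
11. M. Kneser, *Summenmengen in lokalkompakten abelschen Gruppen*, Math. Z. 66 (1956).
12. J. Kollár, K. E. Smith and A. Corti, *Rational and Nearly Rational Varieties*, Cambridge University Press, 2004.
13. L. Lovász and Y. Yemini, *On generic rigidity in the plane*, SIAM J. Algebraic Discrete Methods 3 (1982).
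14. R. P. Millane and R. D. Arnal, *Uniqueness of the macromolecular crystallographic phase problem*, Acta Cryst. A71 (2015).
15. D. Mirandola and G. Zémor, *Critical pairs for the product Singleton bound*, arXiv:1501.06419.
16. J. Ranieri, A. Chebira, Y. M. Lu and M. Vetterli, *Phase retrieval for sparse signals: uniqueness conditions*, arXiv:1308.3058.
17. H. Wielandt, *Zur Theorie der einfach transitiven Permutationsgruppen II*, Math. Z. 52 (1949). See also *Finite Permutation Groups*, Academic Press, 1964, §25.
18. R. Zhang and H. Zhang, *Stability of sparse crystallographic phase retrieval*, arXiv:2611.40405.
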